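# Principal components and shrinkage of spatial-sign covariance matrices for heavy-tailed data with dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For elliptical data, the population spatial-sign covariance matrix has the same principal components as the shape matrix and a less dispersed spectrum. This paper determines what remains of these properties in the independent components model, with no moment assumptions. In each dimension $p\ge3$, preservation of the principal components characterizes the normal law, and so does shrinkage of the largest eigenvalue. The smallest eigenvalue never decreases if and only if the components are symmetric with self-normalized kurtosis at most $3$. For well-conditioned shape matrices in high dimension, the threshold for the condition number is kurtosis $5$. For tail index $\alpha<2$, the condition number can be raised to the sharp power $2-\alpha/2$. One inequality holds for every symmetric law: the determinant never decreases. When the fourth moment is infinite, the log-determinant is the only linear spectral statistic with such a property.

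**MSC:** Primary 62H10; secondary 62E10, 62H25.

**Keywords:** Heavy-tailed data, linear spectral statistics, majorization, self-normalization, spatial-sign covariance matrices.

## 1. Introduction

Principal component analysis and tests of sphericity are based on the eigenvectors and eigenvalues of a covariance matrix. For a heavy-tailed sample $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^p$, a common substitute is the spatial-sign covariance matrix (SCM). Its sample and population versions are

$$
B=\frac pn\sum_{i=1}^n\frac{\mathbf X_i\mathbf X_i^\top}{\mathbf X_i^\top\mathbf X_i},\qquad T=\mathbb EB .
$$

The substitution is justified by two properties of elliptical populations with shape matrix $\Sigma$, normalized by $\operatorname{tr}\Sigma=p$. First, $T$ and $\Sigma$ have the same eigenvectors (Locantore et al., 1999; Marden, 1999; Visuri, Koivunen and Oja, 2000). Second, the eigenvalues of $T$ appear in the same order and have ratios closer to one (Dürre, Tyler and Vogel, 2016). Hence the spectrum of $T$ is majorized by that of $\Sigma$, written $T\prec\Sigma$. This means that $\operatorname{tr}f(T)\le\operatorname{tr}f(\Sigma)$ for every convex $f$.

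Random matrix theory mostly works instead with the independent components model (ICM),

$$
\mathbf X=\Sigma^{1/2}\mathbf Z,\qquad \mathbf Z=(Z_1,\dots,Z_p)^\top ,
$$

where the $Z_i$ are independent copies of a random variable $Z$. Li et al. (2022) found the limiting spectral distribution of $B$ in this model and a central limit theorem for its linear spectral statistics (LSS). Chen and Wang (2025) extended these results to regularly varying components of index $\alpha\ge2$ and $\alpha>4$, respectively. For well-conditioned $\Sigma$, they proved that $\|T-\Sigma\|_F^2=o(p)$ in the first case and $\|T-\widetilde\Sigma\|_F^2=o(1/p)$ in the second. Here $\tau$ is the kurtosis of $Z$ and

$$
\widetilde\Sigma=\Sigma-\frac2p\Sigma^2-\frac{\tau-3}{p}\Sigma^{1/2}\operatorname{diag}(\Sigma)\Sigma^{1/2}+\frac{2\operatorname{tr}\Sigma^2+(\tau-3)\operatorname{tr}(\Sigma\circ\Sigma)}{p^2}\Sigma. \tag{1.1}
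$$

In those papers, (1.1) serves as a centering. Its term $-2\Sigma^2/p$ is the elliptical shrinkage. The next term need not commute with $\Sigma$, and it grows as the tails become heavier. This raises two questions.

- **Question 1:** For which laws of $Z$ does $T$ preserve the principal components of $\Sigma$?
- **Question 2:** For which laws of $Z$, and in which sense, is $T$ always closer to sphericity than $\Sigma$?

In each fixed dimension $p\ge3$ we obtain the following answers. The quantity $\tau_p$, defined in (2.1), converges to $\tau$.

| Property required for every $\Sigma$ | Necessary and sufficient condition |
|---|---|
| $T$ commutes with $\Sigma$ | $Z$ is centered normal |
| $\lambda_{\max}(T)\le\lambda_{\max}(\Sigma)$ | $Z$ is centered normal |
| $\lambda_{\min}(T)\ge\lambda_{\min}(\Sigma)$ | $Z$ is symmetric and $\tau_p\le3$ |
| $\det T\ge\det\Sigma$ | $Z$ is symmetric |

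For well-conditioned $\Sigma$ and large $p$, there are two further transitions. The condition number cannot increase if $1<\tau<5$, and it can if $\tau>5$. An open set of LSS always moves toward sphericity if $1<\tau<\infty$, but only the log-determinant does so if $\tau=\infty$.

The most refined results for heavy tails concern sample correlation matrices with independent entries (Heiny and Yao, 2022; Li et al., 2024; Li et al., 2026). They correspond to $\Sigma=I$, so they do not address these questions. Nordhausen and Tyler (2015) showed that robust scatter matrices can lose properties of the covariance matrix outside elliptical models. Dong, Heiny and Yao (2026) showed that, for $\alpha<2$, the limit law of a self-normalized quadratic form is governed by the diagonal of its matrix. Proposition 2.4 below is a non-asymptotic statement of this kind for $T$, valid for every symmetric law.

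Section 2 collects results on self-normalized variables and quadratic forms. Section 3 states the main theorems, and Section 4 evaluates them for Student's distributions. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Heavy-tailed populations

Our only standing assumptions are $p\ge2$ and $P(Z=0)=0$. Put $\tau=\mathbb EZ^4/(\mathbb EZ^2)^2$, with $\tau=\infty$ whenever $\mathbb EZ^4=\infty$. Then $\tau>1$ unless $|Z|$ is constant. We call $Z$ *regularly varying with index* $\alpha>0$ if $x^\alpha P(|Z|>x)$ is slowly varying at infinity.

Write $\operatorname{cond}=\lambda_{\max}/\lambda_{\min}$. For a fixed $\kappa>1$, let

$$
\mathcal S_p=\{\Sigma\text{ positive definite}:\operatorname{tr}\Sigma=p\},\qquad 
\mathcal S_p(\kappa)=\{\Sigma\in\mathcal S_p:\operatorname{cond}\Sigma\le\kappa\}.
$$

The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\preceq$ is the positive semidefinite order. Constants $C$ may depend on $\kappa$, but not on $p$ or $\Sigma$.

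### 2.2. Self-normalized random variables

Let $\mathbf Y=\mathbf Z/\|\mathbf Z\|_2$, $w_i=Y_i^2$ and $V=\sum_iw_i^2$. Define

$$
\varepsilon_p=\frac p2\,\mathbb E(w_1-w_2)^2,\qquad \theta_p=p\,\mathbb Ew_1w_2,\qquad \tau_p=1+p\varepsilon_p. \tag{2.1}
$$

We call $\tau_p$ the *self-normalized kurtosis*. The identity $\sum_iw_i=1$ gives

$$
\varepsilon_p+p\theta_p=1,\qquad p\,\mathbb EV=1+(p-1)\varepsilon_p. \tag{2.2}
$$

**Proposition 2.1.** *The following are equivalent: $Z$ is symmetric; $\mathbb EY_1Y_2=0$; $p\,\mathbb E\mathbf Y\mathbf Y^\top=I$.*

**Proposition 2.2.** *As $p\to\infty$, $\tau_p\to\tau\in[1,\infty]$. If $\tau<\infty$, then $\mathbb EV^{3/2}=o(1/p)$.*

The next statement is a variant of the characterization of Kotlarski (1967).

**Proposition 2.3.** *Let $p\ge3$, and let $\epsilon$ be a random sign independent of $\mathbf Y$. If $\epsilon\mathbf Y$ is uniform on the sphere, then $Z$ is centered normal.*

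### 2.3. Quadratic forms

For $\Sigma\in\mathcal S_p$ we have $\operatorname{tr}T=p$ and

$$
T=\Sigma^{1/2}M\Sigma^{1/2},\qquad M=M(\Sigma)=p\,\mathbb E\frac{\mathbf Y\mathbf Y^\top}{Q},\qquad Q=\mathbf Y^\top\Sigma\mathbf Y .
$$

If $Z$ is symmetric and $\Sigma\in\mathcal S_p(\kappa)$, then $Q$ and the eigenvalues of $\Sigma$ and $M$ lie in $[1/\kappa,\kappa]$. Whatever the tails of $Z$, the diagonal of $\Sigma$ determines $M$ up to an error $O(1/p)$.

**Proposition 2.4.** *Let $Z$ be symmetric, $p\ge3$ and $\Sigma\in\mathcal S_p(\kappa)$. Put $D=\operatorname{diag}\Sigma=\operatorname{diag}(d_i)$. Then $M(D)=\operatorname{diag}(m_i)$ with $\sum_id_im_i=p$, and the following hold.*

*(i) $\|M(\Sigma)-M(D)\|\le C/p$, where $C$ depends only on $\kappa$.*

*(ii) If $d_i\le d_j$, then $d_im_i\le d_jm_j$ and*

$$
\kappa^{-2}\varepsilon_p(d_j-d_i)\le m_i-m_j\le\kappa^2\varepsilon_p(d_j-d_i).
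$$

*(iii) If $Z$ is regularly varying with index $\alpha<2$, then, uniformly in $i$ and $\Sigma$,*

$$
m_i=\frac{d_i^{\alpha/2-1}}{p^{-1}\sum_kd_k^{\alpha/2}}+o(1).
$$

It follows that $\|T-\Sigma\|$ has exact order $\varepsilon_p\|D-I\|$, up to an additive $O(1/p)$. In particular, $\|T-\Sigma\|=O(1/p)$ for well-conditioned correlation matrices, for every tail index.

For finite kurtosis we need an expansion whose error vanishes with $\Sigma-I$. Define

$$
\mathcal L_p(A)=2\theta_pA+(\varepsilon_p-2\theta_p)\operatorname{diag}A,\qquad 
\mathcal L(A)=2A+(\tau-3)\operatorname{diag}A .
$$

By Proposition 2.2, the coefficients of $p\mathcal L_p$ converge to those of $\mathcal L$ when $\tau<\infty$. For any symmetric $Z$ and any symmetric $A$ with $\operatorname{tr}A=0$, an entrywise calculation gives

$$
p\,\mathbb E\big[(\mathbf Y^\top A\mathbf Y)\mathbf Y\mathbf Y^\top\big]=\mathcal L_p(A). \tag{2.3}
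$$

**Proposition 2.5.** *Let $Z$ be symmetric with $\tau<\infty$. Uniformly over $\Sigma=I+A\in\mathcal S_p(\kappa)$,*

$$
M=(1+\gamma)I-\mathcal L_p(A)+R,
$$

*where $\gamma=O(p^{-2})\|A\|_F^2$ is a scalar, $\|R\|=o(p^{-1})\|A\|^2$ and $\|R\|_1=o(p^{-1})\|A\|_F^2$.*

Determining $\gamma$ from $\operatorname{tr}T=p$ recovers (1.1) with error $o(1/p)$ in spectral norm, for symmetric laws with only four moments.

## 3. Main results

### 3.1. Principal components

The first theorem answers Question 1 and the strongest forms of Question 2.

**Theorem 3.1.** *Fix $p\ge3$. The following are equivalent.*

*(a) $Z$ is centered normal.*

*(b) For every $\Sigma\in\mathcal S_p$, $T$ commutes with $\Sigma$ and $T\prec\Sigma$.*

*(c) For every $\Sigma\in\mathcal S_p$, $\lambda_{\max}(T)\le\lambda_{\max}(\Sigma)$.*

*(d) There is a continuous strictly convex $f$ on $[0,p]$ such that $\operatorname{tr}f(T)\le\operatorname{tr}f(\Sigma)$ for every $\Sigma\in\mathcal S_p$.*

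*(e) There is a diagonal $\Lambda\in\mathcal S_p\setminus\{I\}$ such that, for a set of $O\in SO(p)$ of positive Haar measure, some nonzero proper sum of eigenspaces of $\Sigma=O\Lambda O^\top$ is invariant under $T$.*

Thus, for any other law and any nonconstant spectrum, almost every orientation of $\Sigma$ has no eigenspace preserved by $T$. Since $B\to T$ as $n\to\infty$, principal component analysis based on $B$ is then inconsistent.

The restriction $p\ge3$ is needed. If $g_1,g_2$ are independent standard normal, then $(1/g_1,1/g_2)$ is parallel to $(g_2,g_1)$. So for $p=2$ the law of $1/g_1$ gives the same $T$ as the normal law.

### 3.2. Extreme eigenvalues

In contrast with the largest eigenvalue, the smallest is controlled by a single moment.

**Theorem 3.2.** *Fix $p\ge2$. The inequality $\lambda_{\min}(T)\ge\lambda_{\min}(\Sigma)$ holds for every $\Sigma\in\mathcal S_p$ if and only if $Z$ is symmetric and $\tau_p\le3$. Otherwise it fails for matrices arbitrarily close to $I$, and so does $\lambda_{\max}(T)\le\lambda_{\max}(\Sigma)$.*

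For $\tau>3$ and large $p$, either end of the spectrum can therefore move outward. The ratio of the two ends has a higher threshold. Let

$$
\Delta_p(\kappa)=\max_{\Sigma\in\mathcal S_p(\kappa)}\log\frac{\operatorname{cond}T}{\operatorname{cond}\Sigma}.
$$

**Theorem 3.3.** *Let $Z$ be symmetric, fix $\kappa>1$, and let $p\to\infty$.*

*(a) If $1<\tau<5$, then $\Delta_p(\kappa)=0$ for all large $p$.*

*(b) If $5\le\tau<\infty$, then $p\Delta_p(\kappa)\to(\tau-5)(\kappa-1)$.*

*(c) If $\tau=\infty$, then $\Delta_p(\kappa)\asymp\varepsilon_p$, and hence $p\Delta_p(\kappa)\to\infty$.*

*(d) If $Z$ is regularly varying with index $\alpha<2$, then*

$$
\Delta_p(\kappa)\to(1-\alpha/2)\log\kappa,\qquad \max_{\Sigma\in\mathcal S_p(\kappa)}\operatorname{cond}T\to\kappa^{2-\alpha/2}.
$$

The extremal matrices consist of two equicorrelated blocks. Jambulapati et al. (2020) used matrices of this type to show that rescaling to unit diagonal can square a condition number. That corresponds formally to $\alpha=0$ in (d).

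### 3.3. Linear spectral statistics

One consequence of elliptical majorization holds for every symmetric law. It follows from the determinant inequality of Ball (1989) and Barthe (1998).

**Theorem 3.4.** *Fix $p\ge2$. The inequality $\det T\ge\det\Sigma$ holds for every $\Sigma\in\mathcal S_p$ if and only if $Z$ is symmetric. In that case,*

$$
\log\det T-\log\det\Sigma\ge p\,\mathbb E(Q-1-\log Q).
$$

We now ask which other statistics share this property. Say that $f\in C^2(0,\infty)$ is *contracted on* $\mathcal S_p(\kappa)$ if

$$
\operatorname{tr}f(T)\le\operatorname{tr}f(\Sigma)\quad\text{for every }\Sigma\in\mathcal S_p(\kappa).
$$

When $f''>0$ on $[1/\kappa,\kappa]$, put

$$
h(x,z)=x\,\frac{f'(x)-f'(z)}{x-z},\qquad 
K(f)=\max_{1/\kappa\le a\le1}\ \max_{x,x',z\in[a,\kappa a]}\frac{h(x,z)}{h(x',z)},
$$

with $h(x,x)=xf''(x)$. For example, $K(-\log)=1$ and $K(x^2)=\kappa$.

**Theorem 3.5.** *Let $Z$ be symmetric, $\kappa>1$ and $f\in C^2(0,\infty)$.*

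*(a) Suppose that $1<\tau<\infty$, that $f''>0$ on $[1/\kappa,\kappa]$, and that*

$$
\left(\frac{K(f)-1}{K(f)+1}\right)^2+\left(\frac{\tau-3}{\tau+1}\right)^2<1. \tag{3.1}
$$

*Then $f$ is contracted on $\mathcal S_p(\kappa)$ for all large $p$.*

*(b) Condition (3.1) is sharp for $f(x)=x^2$ and $3<\tau<\infty$. If its left side exceeds $1$, then for all large $p$ some $\Sigma\in\mathcal S_p(\kappa)$ has $\operatorname{tr}T^2>\operatorname{tr}\Sigma^2$.*

*(c) Suppose that $\tau=\infty$ and that $f$ is contracted on $\mathcal S_p(\kappa)$ for infinitely many $p$. Then*

$$
f(x)=c_0+c_1x-c_2\log x\quad\text{on }[1/\kappa,\kappa],\qquad c_2\ge0 .
$$

For $1<\tau<\infty$, part (a) covers a $C^2$-neighborhood of $-\log$. Hence, among symmetric laws with nonconstant $|Z|$, the uniqueness in (c) is equivalent to $\mathbb EZ^4=\infty$. Part (c) needs no regular variation and holds however close $\kappa$ is to $1$.

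We do not claim that (3.1) is necessary outside the setting of (b). We also leave open the case of equality in (3.1), and whether $\Delta_p(\kappa)$ eventually vanishes when $\tau=5$.

## 4. Numerical examples

The values below are obtained from the formulas above, without simulation.

### 4.1. Thresholds for Student's distribution

Let $Z$ have Student's distribution with $\alpha$ degrees of freedom. The determinant inequality holds for all $\alpha>0$, and Theorem 3.5(c) applies when $\alpha\le4$.

For $\alpha>4$ we have $\tau=3+6/(\alpha-4)$. The transition for the condition number is therefore at seven degrees of freedom:

$$
\Delta_p(\kappa)=0\ \text{ for large }p\quad(\alpha>7),\qquad 
\Delta_p(\kappa)\sim\frac{2(7-\alpha)}{\alpha-4}\cdot\frac{\kappa-1}{p}\quad(4<\alpha<7).
$$

The statistic $\operatorname{tr}B^2$ has mean $p^2/n+(1-1/n)\operatorname{tr}T^2$. For $f(x)=x^2$, condition (3.1) becomes

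$$
\sqrt\kappa+\frac1{\sqrt\kappa}<\frac{4\alpha-10}3 .
$$

The critical value of $\kappa$ is $(4+\sqrt7)^2/9\approx4.91$ at $\alpha=4.5$, and it tends to $1$ as $\alpha\downarrow4$.

### 4.2. A spurious leading component

Let $Z$ be Cauchy, and let $\mathbf u\in\mathbb R^{p/2}$ be the unit vector with equal positive entries. Consider the following rank-one modification of the matrix simulated by Chen and Wang (2025):

$$
\Sigma\propto\big(0.8\,I_{p/2}+0.3\,\mathbf u\mathbf u^\top\big)\oplus1.2\,I_{p/2}.
$$

Proposition 2.4 gives the limiting eigenvalues.

| Subspace | Dimension | $\Sigma$ | $T$ |
|---|---|---|---|
| second block | $p/2$ | $1.2$ | $1.101$ |
| span of $\mathbf u$ | $1$ | $1.1$ | $1.236$ |
| rest of the first block | $p/2-1$ | $0.8$ | $0.899$ |

A direction from the middle of the spectrum of $\Sigma$ becomes the isolated leading component of $T$. The same occurs for $B$ when $p\log p/n\to0$, since the matrix Bernstein inequality (Tropp, 2012) then gives $\|B-T\|\to0$ in probability.

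## Appendix A. Auxiliary lemmas

**Lemma A.1.** *Let $Z$ be symmetric, let $F$ be symmetric with zero diagonal, and put $U=\sum_{j\ne k}F_{jk}^2w_jw_k$. For $q\in\{2,3\}$ and $\mathbf v\in\mathbb R^p$,*

$$
\mathbb E\big[(\mathbf v^\top\mathbf Y)^2|\mathbf Y^\top F\mathbf Y|^q\,\big|\,w_1,\dots,w_p\big]\le C\,U^{q/2}\sum_iv_i^2w_i .
$$

*Proof.* Given the $w_i$, the signs of the $Y_i$ are independent and uniform. The inequality of Bonami (1970) states that $\|P\|_{L^r}\le(r-1)^{d/2}\|P\|_{L^2}$ for $r\ge2$ and any polynomial $P$ of degree $d$ in such signs. Apply it to both factors after the Cauchy–Schwarz inequality. ∎

**Lemma A.2.** *Let $m\ge4$ and $a,b\in\mathbb R^m$, with $\max_k|a_k|\le\kappa$ and $\sum_kb_k=0$. For a uniform random permutation $\pi$, the sum $\xi=\sum_ka_kb_{\pi(k)}$ satisfies $\mathbb E|\xi|^3\le C\|a\|_2^2\|b\|_2^3/m$.*

*Proof.* Centering $a$ leaves $\xi$ unchanged, does not increase $\|a\|_2$, and at most doubles $\max_k|a_k|$. So assume $\sum_ka_k=0$. Then $\mathbb E\xi^2=\|a\|_2^2\|b\|_2^2/(m-1)$.

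Expand $\mathbb E\xi^4$ according to which indices coincide. A pattern with $r$ distinct indices contributes the product of the corresponding sums over distinct indices for $a$ and for $b$, divided by $m(m-1)\cdots(m-r+1)$. By inclusion–exclusion and centering, the sum for $a$ is a fixed linear combination of $\sum_ka_k^4$ and $\|a\|_2^4$, and likewise for $b$. Thus

$$
\mathbb E\xi^4\le\frac{\sum_ka_k^4\sum_kb_k^4}{m}+\frac{C\|a\|_2^4\|b\|_2^4}{m^2}\le\frac{C\|a\|_2^2\|b\|_2^4}{m}.
$$

Now use $\mathbb E|\xi|^3\le(\mathbb E\xi^2\,\mathbb E\xi^4)^{1/2}$. ∎

**Lemma A.3** (Ball–Barthe inequality; see Lutwak, Yang and Zhang, 2004). *Let $\mathbf Y$ be a random unit vector with $p\,\mathbb E\mathbf Y\mathbf Y^\top=I$. For any positive continuous function $g$ on the sphere,*

$$
\log\det\big(p\,\mathbb E[g(\mathbf Y)\mathbf Y\mathbf Y^\top]\big)\ge p\,\mathbb E\log g(\mathbf Y).
$$

*Proof.* Take independent copies $\mathbf Y^{(1)},\dots,\mathbf Y^{(p)}$ and put $J=(p^p/p!)\det(\mathbf Y^{(1)},\dots,\mathbf Y^{(p)})^2$. By the Cauchy–Binet formula, $\mathbb EJ=1$ and the determinant in the statement equals $\mathbb E[J\prod_ig(\mathbf Y^{(i)})]$. The conditional mean of $J$ given $\mathbf Y^{(i)}$ involves only second moments of the other copies, so it is rotation invariant and hence constant. Weighting by $J$ therefore preserves each marginal law, and Jensen's inequality gives the claim. ∎

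**Lemma A.4** (Kantorovich inequality). *Let $H$ be a self-adjoint operator on a Euclidean space, with spectrum in $[a,b]\subset(0,\infty)$. For $x\ne0$, the angle between $x$ and $Hx$ is at most $\arcsin\frac{b-a}{b+a}$.*

Let $\mathcal H_j$ denote the space of spherical harmonics of degree $j$.

**Lemma A.5.** *Let $p\ge3$, and let $g$ be a bounded Borel function on the sphere whose projection on $\mathcal H_{2k}$ is nonzero for every $k\ge1$. If $O\mapsto\mathbb Eg(O^\top\mathbf Y)$ is almost everywhere constant on $SO(p)$, then $Z$ is centered normal.*

*Proof.* For $p\ge3$, the $\mathcal H_j$ are absolutely irreducible and pairwise inequivalent representations of $SO(p)$. Let $\chi$ be the character of $\mathcal H_{2k}$. The projection of $g$ on this space is

$$
g_{2k}(\mathbf y)=\dim\mathcal H_{2k}\int_{SO(p)}\chi(G)\,g(G^\top\mathbf y)\,dG .
$$

This holds for every $\mathbf y$, because both sides are continuous. Since $\int\chi=0$, Fubini's theorem gives $\mathbb Eg_{2k}(O^\top\mathbf Y)=0$ for every $O$. The rotations of $g_{2k}$ span $\mathcal H_{2k}$. Hence every harmonic of positive degree has mean zero under the law of $\epsilon\mathbf Y$. That law is therefore uniform, and Proposition 2.3 applies. ∎

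## Appendix B. Proofs of the self-normalization propositions

Let $\varphi(s)=\mathbb Ee^{-sZ^2}$. We use Laplace representations of self-normalized moments, as do Giné, Götze and Mason (1997) and Chen and Wang (2025).

### B.1. Proof of Proposition 2.1

Since $\mathbb EY_i^2=1/p$, the last two conditions are equivalent, and symmetry implies them. Conversely,

$$
\mathbb EY_1Y_2=\int_0^\infty\big(\mathbb EZe^{-sZ^2}\big)^2\varphi(s)^{p-2}\,ds .
$$

If this vanishes, then $\mathbb E[|Z|e^{-sZ^2};Z>0]=\mathbb E[|Z|e^{-sZ^2};Z<0]$ for all $s>0$. Uniqueness of Laplace transforms shows that $Z$ is symmetric. ∎

### B.2. Proof of Proposition 2.2

We first show that $pV=p\sum_iZ_i^4/(\sum_iZ_i^2)^2\to\tau$ almost surely. If $\mathbb EZ^2<\infty$, this follows from the strong law. If $\mathbb EZ^2=\infty$, then $\sum_iZ_i^2\sim\sum_iZ_i^2\mathbf 1\{|Z_i|>x\}$ for each fixed $x$. The Cauchy–Schwarz inequality gives $\liminf pV\ge1/P(|Z|>x)$, and we let $x\to\infty$.

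By Fatou's lemma, $\liminf p\,\mathbb EV\ge\tau$. If $\tau<\infty$, normalize $\mathbb EZ^2=1$. For $0<\delta<1$,

$$
p\,\mathbb EV\le\frac{\tau}{(1-\delta)^2}+p\,P\Big(\sum_iZ_i^2<(1-\delta)p\Big).
$$

The probability is exponentially small by Chernoff's bound. Thus $p\,\mathbb EV\to\tau$ in all cases, and (2.2) gives $\tau_p\to\tau$.

For $\tau<\infty$, Scheffé's lemma gives $\mathbb E|pV-\tau|\to0$. Since $V\le1$,

$$
p\,\mathbb EV^{3/2}\le\mathbb E|pV-\tau|+\tau\,\mathbb EV^{1/2}\to0. \qquad∎
$$

### B.3. Proof of Proposition 2.3

The hypothesis gives $\mathbb EY_1Y_2=0$, so $Z$ is symmetric. It also shows that $(Z_1^2/Z_3^2,Z_2^2/Z_3^2)$ has the same law as in the normal case.

The characteristic function of $\log\chi_1^2$ is $2^{it}\Gamma(\frac12+it)/\Gamma(\frac12)$, which has no real zeros. Let $r(t)$ be the characteristic function of $\log Z^2$ divided by this function. Then $r(s)r(t)r(-s-t)=1$. Taking $t=0$ gives $|r|=1$, and consequently $r(s+t)=r(s)r(t)$. By continuity $r(t)=e^{ibt}$ for some real $b$, so $Z^2$ has the law of $e^b\chi_1^2$. ∎

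## Appendix C. Proofs of the quadratic form propositions

Write

$$
F=\Sigma-D,\quad A_0=D-I=\operatorname{diag}(a_i),\quad W_0=\mathbf Y^\top A_0\mathbf Y,\quad W_1=\mathbf Y^\top F\mathbf Y,\quad Q_0=1+W_0 .
$$

Then $\|F\|\le\kappa$, $\sum_ia_i=0$ and $Q_0\in[1/\kappa,\kappa]$.

### C.1. Proof of Proposition 2.4

Symmetry makes $M(D)$ diagonal, and $\sum_id_im_i=p$ follows from the definition. Put $\psi=-\varphi'/\varphi$ and $\Phi(s)=\prod_k\varphi(sd_k)$. The function $\psi$ is nonincreasing because $\varphi$ is log-convex.

*(i)* We use the identity

$$
\frac1Q-\frac1{Q_0}=-\frac{W_1}{Q_0^2}+\frac{W_1^2}{Q_0^2Q}.
$$

By Lemma A.1, the contribution of the last term to $\mathbf v^\top M\mathbf v$, for a unit vector $\mathbf v$, lies between $0$ and

$$
Cp\sum_iv_i^2\sum_{j\ne k}F_{jk}^2\,\mathbb Ew_iw_jw_k\le\frac Cp .
$$

Here we used $\sum_kF_{ik}^2\le\kappa^2$, $\mathbb Ew_1^2w_2\le1/(p(p-1))$ and $\mathbb Ew_1w_2w_3\le1/(p(p-1)(p-2))$.

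The term $-W_1/Q_0^2$ contributes a matrix with zero diagonal and entries $-2pF_{ij}k_{ij}$, where

$$
k_{ij}=\mathbb E\frac{w_iw_j}{Q_0^2}=\int_0^\infty s\,\psi(sd_i)\psi(sd_j)\Phi(s)\,ds\qquad(i\ne j).
$$

This matrix equals $-2p\int_0^\infty s\,\Psi_sF\Psi_s\,\Phi(s)\,ds$, with $\Psi_s=\operatorname{diag}(\psi(sd_i))$. Relabel so that $d_1\le\dots\le d_p$, and let $\Psi_s'$ be $\Psi_s$ with its first entry set to zero. Since $F_{11}=0$,

$$
\Psi_sF\Psi_s=\Psi_s'F\Psi_s+(\Psi_s-\Psi_s')F\Psi_s' .
$$

The right side has norm at most $2\kappa\,\psi(sd_1)\psi(sd_2)$. The contribution therefore has norm at most $4\kappa p\,k_{12}\le4\kappa^3/(p-1)$.

*(ii)* Let $Q_0'$ be $Q_0$ with $w_i$ and $w_j$ interchanged, so that $Q_0'-Q_0=(d_j-d_i)(w_i-w_j)$. By exchangeability,

$$
m_i-m_j=\frac p2\,\mathbb E\Big[(w_i-w_j)\Big(\frac1{Q_0}-\frac1{Q_0'}\Big)\Big]
=(d_j-d_i)\,\frac p2\,\mathbb E\frac{(w_i-w_j)^2}{Q_0Q_0'} .
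$$

This gives the two-sided bound. Also $d_iQ_0\le d_jQ_0'$, whence $d_im_i=p\,\mathbb E[d_iw_j/Q_0']\le d_jm_j$.

*(iii)* We have $m_i=p\int_0^\infty\psi(sd_i)\Phi(s)\,ds\ge1/\kappa$. For fixed $\delta>0$, the range $s>\delta$ contributes

$$
p\,\mathbb E\frac{Z_i^2\exp(-\delta\sum_kd_kZ_k^2)}{\sum_kd_kZ_k^2}\le p\kappa\,\varphi(\delta/\kappa)^p\to0 .
$$

The function $-\varphi'$, and hence $\psi$, is regularly varying at zero with index $\alpha/2-1$ (Bingham, Goldie and Teugels, 1989, Theorem 8.1.6). Thus $\psi(sd)/\psi(s)\to d^{\alpha/2-1}$ as $s\downarrow0$, uniformly for $d\in[1/\kappa,\kappa]$. Letting $p\to\infty$ and then $\delta\downarrow0$ gives $m_i/m_j=(d_i/d_j)^{\alpha/2-1}(1+o(1))$ uniformly. The identity $\sum_id_im_i=p$ determines the common factor. ∎

### C.2. Proof of Proposition 2.5

Let $W=W_0+W_1=Q-1$ and $\eta_p=\mathbb EV^{3/2}=o(1/p)$. From $1/Q=1-W+W^2-W^3/Q$ and (2.3),

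$$
M=I-\mathcal L_p(A)+p\,\mathbb E[W^2\mathbf Y\mathbf Y^\top]-R_3,\qquad R_3=p\,\mathbb E\frac{W^3\mathbf Y\mathbf Y^\top}{Q}.
$$

**The quadratic term.** Put $\mu_3=\mathbb Ew_1^3$, $\mu_{21}=\mathbb Ew_1^2w_2$ and $\mu_{111}=\mathbb Ew_1w_2w_3$. Averaging over signs and using $\sum_ia_i=0$ gives

$$
\begin{aligned}
\mathbb E[W_0^2\mathbf Y\mathbf Y^\top]&=(\mu_{21}-\mu_{111})\|A_0\|_F^2\,I+(\mu_3-3\mu_{21}+2\mu_{111})A_0^2,\\
\mathbb E[2W_0W_1\mathbf Y\mathbf Y^\top]&=4(\mu_{21}-\mu_{111})(A_0F+FA_0),\\
\mathbb E[W_1^2\mathbf Y\mathbf Y^\top]&=2\mu_{111}\|F\|_F^2\,I+8\mu_{111}F^2+(4\mu_{21}-12\mu_{111})\operatorname{diag}(F^2).
\end{aligned}
$$

We have $\mu_{111}\le\mu_{21}\le\mu_3\le\eta_p/p$ and $\mu_{21}\le\mathbb Ew_1^2/(p-1)=O(p^{-3})$. After multiplication by $p$, the two displayed multiples of $I$ give $\gamma I$, with $\gamma$ of the stated size. The other terms have spectral norm at most $C\eta_p\|A\|^2$ and trace norm at most $C\eta_p\|A\|_F^2$.

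**The cubic term.** Lemma A.1 shows that $\pm R_3\preceq C\operatorname{diag}(\beta_i)$, where

$$
\beta_i=p\,\mathbb E\big[w_i(|W_0|^3+U^{3/2})\big].
$$

Hence $\|R_3\|\le C\max_i\beta_i$ and $\|R_3\|_1\le C\sum_i\beta_i$. With $r_i=(A^2)_{ii}\le\kappa^2$, it remains to prove

$$
\beta_i\le C\eta_p\big(r_i+\|A\|_F^2/p\big). \tag{C.1}
$$

Since $2w_jw_k\le w_j^2+w_k^2$, we have $U\le\sum_jr_jw_j^2\le\kappa^2V$. Therefore $U^{3/2}\le\kappa V^{1/2}\sum_jr_jw_j^2$. By exchangeability,

$$
\mathbb E[V^{1/2}w_i^3]\le\frac{\eta_p}p,\qquad \mathbb E[V^{1/2}w_iw_j^2]\le\frac{\eta_p}{p(p-1)}\quad(j\ne i).
$$

This proves (C.1) for the part involving $U$.

Next put $\bar w=(1-w_i)/(p-1)$ and write

$$
W_0=a_i(w_i-\bar w)+\xi,\qquad \xi=\sum_{k\ne i}a_k(w_k-\bar w).
$$

Jensen's inequality gives $\mathbb E\bar w^3\le\mu_3$, so the first summand contributes at most $Cr_i\,p\mu_3\le C\eta_pr_i$. For the second, condition on $w_i$ and on the unordered values of the other $w_k$. Lemma A.2 gives

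$$
p\,\mathbb E[w_i|\xi|^3]\le C\|A\|_F^2\,\mathbb E[w_iV^{3/2}]=C\eta_p\|A\|_F^2/p .
$$

This proves (C.1). ∎

## Appendix D. Proof of Theorem 3.1

**(a) implies (b).** By rotation invariance we may take $\Sigma=\operatorname{diag}(d_i)$ with $d_1\ge\dots\ge d_p$. By Proposition 2.4(ii), the eigenvalues $d_im_i$ of the diagonal matrix $T$ are nonincreasing and the $m_i$ are nondecreasing. The differences $d_im_i-d_i$ are therefore first nonpositive and then nonnegative, and they sum to zero. Hence $T\prec\Sigma$.

Clearly (b) implies (c), (d) and (e). For the converses, write $y_1+iy_2=\rho e^{i\phi}$ for a point $\mathbf y$ of the sphere. Under the uniform law, $\phi$ is uniform and independent of $(y_3,\dots,y_p)$. Integrals below are taken with respect to this law.

**(e) implies (a).** There are finitely many sums of eigenspaces. So there is a nonempty proper index set $\mathcal I$, with $\lambda_i\ne\lambda_j$ for $i\in\mathcal I$ and $j\notin\mathcal I$, such that

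$$
\big(O^\top M(O\Lambda O^\top)O\big)_{ij}=0\qquad(i\in\mathcal I,\ j\notin\mathcal I)
$$

on a set of positive measure. These entries are real analytic in $O$, because $Q$ is bounded away from zero. They therefore vanish on the connected group $SO(p)$.

Let $g(\mathbf y)=\log(\mathbf y^\top\Lambda\mathbf y)$ and $\Theta(O)=\mathbb Eg(O^\top\mathbf Y)$. For $L=\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top$,

$$
\frac{d}{dt}\Big|_{t=0}\Theta(Oe^{tL})=\frac{2(\lambda_j-\lambda_i)}p\big(O^\top M(O\Lambda O^\top)O\big)_{ij}.
$$

Thus $\Theta$ is right invariant under rotations in the coordinate planes $(i,j)$ with $i\in\mathcal I$ and $j\notin\mathcal I$. These pairs form a connected graph, so the rotations generate $SO(p)$. Hence $\Theta$ is constant.

Relabel so that $\lambda_1>\lambda_2$. For fixed $y_3,\dots,y_p$ with $\rho>0$, we can write $\mathbf y^\top\Lambda\mathbf y=c|1+qe^{2i\phi}|^2$ with $c>0$ and $0<q<1$. Then

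$$
g=\log c+2\sum_{k\ge1}\frac{(-1)^{k-1}q^k}{k}\cos2k\phi .
$$

The inner product of $g$ with $\rho^{2k}\cos2k\phi\in\mathcal H_{2k}$ is $(-1)^{k-1}k^{-1}\int\rho^{2k}q^k\ne0$. Lemma A.5 gives (a).

**(c) or (d) implies (a).** Let $\Pi$ be the orthogonal projection on the span of $O\mathbf e_1$ and $O\mathbf e_2$. By Fubini's theorem, $P(\Pi\mathbf Y=0)=0$ for almost every $O$. For such an $O$, take $\Sigma\propto\Pi+\delta I$ and let $\delta\downarrow0$. Then $\Sigma\to(p/2)\Pi$, and bounded convergence gives

$$
T\to T_0=p\,\mathbb E\frac{\Pi\mathbf Y\mathbf Y^\top\Pi}{\|\Pi\mathbf Y\|_2^2}.
$$

The eigenvalues of $T_0$ are $t,p-t,0,\dots,0$ for some $t$. Either (c) or (d) forces $t=p/2$, so $T_0=(p/2)\Pi$. Consequently $\mathbb Eg(O^\top\mathbf Y)=0$ for almost every $O$, where now $g=\cos2\phi$, with $g=0$ when $\rho=0$.

To apply Lemma A.5, fix $k\ge1$. Let $J$ be a polynomial of degree $k-1$ such that $\int\rho^4J(\rho^2)q(\rho^2)=0$ for every polynomial $q$ of degree at most $k-2$. Put

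$$
P(\mathbf y)=(y_1^2-y_2^2)J(\rho^2)=\rho^2J(\rho^2)\cos2\phi .
$$

Take any polynomial of degree at most $2k-2$ and average it over orthogonal transformations of the last $p-2$ coordinates. On the sphere, its coefficient of $\cos2\phi$ then has the form $\rho^2q(\rho^2)$ with $\deg q\le k-2$. So $P$ is orthogonal to all such polynomials. Since $P$ is even of degree $2k$, its restriction to the sphere lies in $\mathcal H_{2k}$.

Choosing $q(x)=(J(x)-J(0))/x$ gives

$$
J(0)\int\rho^2J(\rho^2)=\int\rho^2J(\rho^2)^2>0 .
$$

Therefore $\int gP=\frac12\int\rho^2J(\rho^2)\ne0$, and Lemma A.5 gives (a). ∎

## Appendix E. Proofs for the extreme eigenvalues

### E.1. Proof of Theorem 3.2

If $Z$ is not symmetric, take $\Sigma=I$. By Proposition 2.1, $T\ne I$, while $\operatorname{tr}T=p$. Both inequalities fail. From now on let $Z$ be symmetric.

**Sufficiency.** Suppose $\tau_p\le3$, that is, $\varepsilon_p\le2/p$. We first show that the linear map

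$$
\mathcal P(\Gamma)=\Gamma-\mathcal L_p(\Gamma)+\varepsilon_p\frac{\operatorname{tr}\Gamma}{p}I
$$

preserves positive semidefiniteness. For unit vectors $\mathbf u,\mathbf v$ and $t=\mathbf u^\top\mathbf v$,

$$
\mathbf v^\top\mathcal P(\mathbf u\mathbf u^\top)\mathbf v=(1-2\theta_p)t^2-(\varepsilon_p-2\theta_p)\sum_iu_i^2v_i^2+\frac{\varepsilon_p}p .
$$

This is nonnegative if $\varepsilon_p\le2\theta_p$, since $\theta_p\le1/2$. Otherwise, let $x_+$ and $x_-$ be the sums of the positive and negative parts of the $u_iv_i$. Then $x_++x_-\le1$ and $x_+-x_-=t$, so

$$
\sum_iu_i^2v_i^2\le x_+^2+x_-^2\le\frac{1+t^2}2 .
$$

Using (2.2), we obtain

$$
\mathbf v^\top\mathcal P(\mathbf u\mathbf u^\top)\mathbf v\ge\Big(1-\theta_p-\frac{\varepsilon_p}2\Big)t^2+\frac1p-\frac{\varepsilon_p}2\ge0 .
$$

Now let $\Sigma\ne I$ and $\lambda=\lambda_{\min}(\Sigma)<1$. Write $\Sigma=\lambda I+(1-\lambda)\Gamma$, where $\Gamma\succeq0$ and $\operatorname{tr}\Gamma=p$. By (2.3),

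$$
N:=p\,\mathbb E[Q\mathbf Y\mathbf Y^\top]=I+(1-\lambda)\mathcal L_p(\Gamma-I).
$$

Since $\mathcal L_p(I)=\varepsilon_pI$,

$$
\Sigma-\lambda N=(1-\lambda)\big[(1-\lambda)\Gamma+\lambda\mathcal P(\Gamma)\big]\succeq0 .
$$

The block matrix $\begin{pmatrix}N&I\\I&M\end{pmatrix}$ is the second moment matrix of $\sqrt p\,(Q^{1/2}\mathbf Y,Q^{-1/2}\mathbf Y)$, so it is positive semidefinite. Hence $M\succeq N^{-1}\succeq\lambda\Sigma^{-1}$, which gives $T\succeq\lambda I$.

**Necessity.** Take $\mathbf u=(\mathbf e_1+\mathbf e_2)/\sqrt2$ and $\mathbf v=(\mathbf e_1-\mathbf e_2)/\sqrt2$. Let $\Sigma=I+A$ with $A=\delta(p\,\mathbf u\mathbf u^\top-I)$. As $\delta\to0$, (2.3) gives $T=I+A-\mathcal L_p(A)+O(\delta^2)$, and hence

$$
\mathbf v^\top T\mathbf v=1-\frac{\tau_p-1}2\,\delta+O(\delta^2).
$$

The number $1-\delta$ is the smallest eigenvalue of $\Sigma$ when $\delta>0$ and the largest when $\delta<0$. If $\tau_p>3$, the corresponding inequality fails for all small $\delta\ne0$. ∎

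### E.2. Proof of Theorem 3.3

**Upper bounds.** Let $a=\lambda_{\min}(\Sigma)$ and $b=\lambda_{\max}(\Sigma)$. Then $\|A\|\le b-a\le\kappa-1$.

Suppose $\tau<\infty$. The entries of $\operatorname{diag}A$ lie in $[a-1,b-1]$. Proposition 2.5 therefore gives scalars $c_\pm=1+O((b-a)/p)$ such that

$$
c_-I-\frac2pA\preceq M\preceq c_+I-\frac2pA,\qquad c_+-c_-=\frac{b-a}p\big(|\tau-3|+o(1)\big).
$$

For large $p$, the functions $x\mapsto x(c_\pm-2(x-1)/p)$ are increasing on $[0,\kappa]$. Thus

$$
\lambda_{\max}(T)\le b\Big(c_+-\frac{2(b-1)}p\Big),\qquad \lambda_{\min}(T)\ge a\Big(c_--\frac{2(a-1)}p\Big).
$$

It follows that, uniformly in $\Sigma$,

$$
p\log\frac{\operatorname{cond}T}{\operatorname{cond}\Sigma}\le(b-a)\big(|\tau-3|-2+o(1)\big).
$$

The left side is zero at $\Sigma=I$. This proves (a) and the upper bound in (b).

In general, $\operatorname{cond}T\le\operatorname{cond}\Sigma\cdot\operatorname{cond}M$. Proposition 2.4 gives $\log\operatorname{cond}M\le C(\varepsilon_p+1/p)$, which is $O(\varepsilon_p)$ when $\tau=\infty$. In case (d), it gives $\operatorname{cond}M\le\kappa^{1-\alpha/2}+o(1)$.

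**Lower bounds.** Let $r=\lfloor\sqrt p\rfloor$, and let $\mathbf u\in\mathbb R^{p-r}$ and $\mathbf v\in\mathbb R^r$ be unit vectors with equal entries. Take

$$
\Sigma=s_p\Big[\big(I_{p-r}+(\kappa-1)\mathbf u\mathbf u^\top\big)\oplus\big(\kappa I_r-(\kappa-1)\mathbf v\mathbf v^\top\big)\Big],
$$

where $s_p\to1$ normalizes the trace. Then $\operatorname{cond}\Sigma=\kappa$. The diagonal entries tend to $1$ in the first block and to $\kappa$ in the second. Extended by zeros, $\mathbf u$ and $\mathbf v$ are eigenvectors with eigenvalues $s_p\kappa$ and $s_p$. Hence

$$
\frac{\operatorname{cond}T}{\operatorname{cond}\Sigma}\ge\frac{\mathbf u^\top T\mathbf u}{\kappa\,\mathbf v^\top T\mathbf v}=\frac{\mathbf u^\top M\mathbf u}{\mathbf v^\top M\mathbf v}.
$$

If $\tau<\infty$, Proposition 2.5 shows that this ratio equals

$$
1+\frac{-2(\kappa-1)+(\tau-3)(\kappa-1)+o(1)}p ,
$$

which proves (b). In all cases, Proposition 2.4(i) shows that it equals $m_1/m_p+O(1/p)$. Parts (ii) and (iii) of that proposition give the lower bounds in (c) and (d). ∎

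## Appendix F. Proofs for linear spectral statistics

### F.1. Proof of Theorem 3.4

If $Z$ is symmetric, then $p\,\mathbb E\mathbf Y\mathbf Y^\top=I$ and $\mathbb EQ=1$. Lemma A.3 with $g=1/Q$ gives

$$
\log\det T-\log\det\Sigma=\log\det M\ge-p\,\mathbb E\log Q=p\,\mathbb E(Q-1-\log Q)\ge0 .
$$

If $Z$ is not symmetric and $\Sigma=I$, then $T\ne I$ has trace $p$, so $\det T<1$. ∎

### F.2. Proof of Theorem 3.5

**Part (a).** Let $(t_i,\mathbf u_i)$ and $(\lambda_j,\mathbf v_j)$ be orthonormal eigenpairs of $T$ and $\Sigma$. Then

$$
\operatorname{tr}\big[f(T)-f(\Sigma)-f'(\Sigma)(T-\Sigma)\big]=\sum_{i,j}(\mathbf u_i^\top\mathbf v_j)^2\big[f(t_i)-f(\lambda_j)-f'(\lambda_j)(t_i-\lambda_j)\big].
$$

The right side is $O(\|T-\Sigma\|_F^2)$. By Proposition 2.5 and $\|R\|_F^2\le\|R\|\|R\|_1$, this is $O(\|A\|_F^2/p^2)$.

Choose $z\in[\lambda_{\min}(\Sigma),\lambda_{\max}(\Sigma)]$ with $f'(z)=p^{-1}\operatorname{tr}\Sigma f'(\Sigma)$. Put

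$$
A_z=\Sigma-zI,\qquad G=\Sigma\big(f'(\Sigma)-f'(z)I\big)=h(\Sigma,z)A_z .
$$

Then $\operatorname{tr}G=0$, $\|G\|=O(1)$, $\|G\|_F=O(\|A_z\|_F)$ and $\|A\|_F\le\|A_z\|_F$. Since $\operatorname{tr}T=\operatorname{tr}\Sigma$, we have $\operatorname{tr}[f'(\Sigma)(T-\Sigma)]=\langle G,M-I\rangle$. Scalar matrices are orthogonal to $G$, so Proposition 2.5 yields, uniformly in $\Sigma$,

$$
p\big(\operatorname{tr}f(T)-\operatorname{tr}f(\Sigma)\big)=-\langle G,\mathcal L(A_z)\rangle+o(1)\|A_z\|_F^2. \tag{F.1}
$$

We now use the angle criterion for positivity of a product of two positive operators (Strang, 1962; Gustafson, 1968). Assume $\Sigma\ne I$. The operator $\mathcal L$ is self-adjoint with eigenvalues $2$ and $\tau-1$. By Lemma A.4, the angles that $G$ and $\mathcal L(A_z)$ make with $A_z$ are at most

$$
\arcsin\frac{K(f)-1}{K(f)+1}\qquad\text{and}\qquad\arcsin\frac{|\tau-3|}{\tau+1}.
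$$

Condition (3.1) says that their sum is less than $\pi/2$. Since $h$ is bounded below, it follows that $\langle G,\mathcal L(A_z)\rangle\ge c\|A_z\|_F^2$, with $c>0$ independent of $p$ and $\Sigma$. Now (F.1) proves (a).

**Part (b).** Let $x_1=1/(\kappa-\sqrt\kappa+1)$ and $x_2=\kappa x_1$, so that $1-x_1=\sqrt\kappa\,(x_2-1)>0$. Take

$$
\Gamma=\frac12\begin{pmatrix}x_1+x_2&x_2-x_1\\x_2-x_1&x_1+x_2\end{pmatrix},\qquad \Sigma=s_p(\Gamma\oplus I_{p-2})\in\mathcal S_p(\kappa).
$$

Both the normalizing factor $s_p$ and $z=p^{-1}\operatorname{tr}\Sigma^2$ are $1+O(1/p)$. Thus $A_z$ differs from $(\Gamma-I)\oplus0$ by $O(p^{-1/2})$ in Frobenius norm. With $G=2\Sigma A_z$,

$$
\begin{aligned}
\langle G,\mathcal L(A_z)\rangle&\to4\sum_{i=1}^2x_i(x_i-1)^2+(\tau-3)(x_1+x_2-2)\sum_{i=1}^2x_i(x_i-1)\\
&=x_1(x_2-1)^2\sqrt\kappa\,\big[8\sqrt\kappa-(\tau-3)(\sqrt\kappa-1)^2\big].
\end{aligned}
$$

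For $\tau>3$, the bracket is negative exactly when $(\tau-3)/(\tau+1)>2\sqrt\kappa/(\kappa+1)$. This is the condition that the left side of (3.1) exceeds $1$. Equation (F.1) proves (b).

**Part (c).** Subtracting an affine function, we may assume $f(1)=f'(1)=0$. Put $g(x)=xf'(x)$.

Fix positive numbers $x_1,\dots,x_r$, not all equal, with mean $1$ and $\max_ix_i\le\kappa\min_ix_i$. We claim that

$$
\sum_{i=1}^rg(x_i)=0. \tag{F.2}
$$

By the Schur–Horn theorem, there is a symmetric $r\times r$ matrix $\Gamma$ with these eigenvalues and unit diagonal. For $d$ close to $1$,

$$
\Sigma=s_p(d\,\Gamma\oplus I_{p-r})\in\mathcal S_p(\kappa),\qquad s_p=1+O(1/p).
$$

Invariance under sign changes and permutations of the last $p-r$ coordinates gives $T=T_1\oplus tI_{p-r}$ and $M(D)=mI_r\oplus m'I_{p-r}$. The identities $\operatorname{tr}T=\sum_id_im_i=p$ show that $t$ and $m'$ are $1+O(1/p)$. By Proposition 2.4(i) and (ii), the eigenvalues of $T_1$ are

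$$
d\,x_i\big(1-\rho_p\varepsilon_p(d-1)\big)+O(1/p)
$$

for some $\rho_p\in[\kappa^{-2},\kappa^2]$. Since $f(1+O(1/p))=O(p^{-2})$, the last $p-r$ eigenvalues contribute $O(1/p)$ to each of $\operatorname{tr}f(T)$ and $\operatorname{tr}f(\Sigma)$. Along the given sequence of dimensions we therefore have

$$
0\ge\operatorname{tr}f(T)-\operatorname{tr}f(\Sigma)=-\rho_p\varepsilon_p(d-1)\sum_ig(d\,x_i)+O\big(\varepsilon_p^2(d-1)^2\big)+O(1/p),
$$

with constants independent of $d$ near $1$.

Here $\varepsilon_p\le1$, and $p\varepsilon_p\to\infty$ by Proposition 2.2. Dividing by $\rho_p\varepsilon_p$ and letting $p\to\infty$ gives

$$
(d-1)\sum_ig(d\,x_i)\ge-C(d-1)^2 .
$$

Divide by $d-1$ and let $d\to1$ from each side. This proves (F.2).

Now take $x<1<x'$ with $x'\le\kappa x$ and $(1-x)/(x'-1)$ rational. Repeating these two values with suitable multiplicities gives a list with mean $1$. By (F.2),

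$$
\frac{g(x)}{x-1}=\frac{g(x')}{x'-1}.
$$

Letting either point tend to $1$ shows that $g(x)=c_2(x-1)$ on $[1/\kappa,\kappa]$, where $c_2=f''(1)$. Hence $f(x)=c_2(x-1-\log x)$ there.

Finally, choose a diagonal $\Sigma\ne I$ so close to $I$ that the spectrum of $T$ lies in $[1/\kappa,\kappa]$. The variable $Q$ is not constant because $Z^2$ is not, so Theorem 3.4 gives $\det T>\det\Sigma$. Since $f$ is contracted, $c_2\ge0$. ∎
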